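\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}

\title{Exact values and a linear bound for higher dimensional Erd\H{o}s--Szekeres numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g^{(d)}(k)$ be the least $n$ such that any $n$ points in general position in $\R^d$ include $k$ points in convex position. Let $h^{(d)}(k)$ be the corresponding number when the convex hull of these $k$ points must contain no further point of the set.
Using SAT solvers, Scheucher proved that $g^{(4)}(8)$, $h^{(4)}(8)$, $g^{(5)}(9)$ and $h^{(5)}(9)$ are at most~$13$, and he conjectured equality.
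We construct, without computer assistance, point sets which show that all four numbers equal~$13$. His conjecture $h^{(3)}(7)=14$ remains open.
We also prove $g^{(d)}(k)\le d\cdot 2^{Ck/d}$ for all $k\ge d\ge2$, with an absolute constant~$C$.
In particular, $h^{(d)}(2d+1)$ grows linearly in~$d$.
\end{abstract}

\section{Introduction}

A finite set $S\subset\R^d$ is \emph{in general position} if any $d+1$ or fewer of its points are affinely independent.
A \emph{$k$-gon} of $S$ consists of $k$ points of $S$, each of which is a vertex of their convex hull. It is a \emph{$k$-hole} if this hull contains no other point of~$S$.
We write $g^{(d)}(k)$ and $h^{(d)}(k)$ for the least number of points in general position in $\R^d$ that forces a $k$-gon and a $k$-hole, respectively. Clearly $g^{(d)}(k)\le h^{(d)}(k)$.
The study of these numbers began with the following result.

\begin{theorem}[Erd\H{o}s and Szekeres \cite{ES35}]\label{thm:ES}
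For $k\ge3$ we have $g^{(2)}(k)\le\binom{2k-4}{k-2}+1$.
\end{theorem}

Suk \cite{Suk17} showed that $g^{(2)}(k)=2^{k+o(k)}$.
Planar holes behave differently. Horton \cite{Hor83} proved $h^{(2)}(7)=\infty$, and Heule and Scheucher \cite{HS24} determined the last finite value, $h^{(2)}(6)=30$.

\subsection{Higher dimensions}

K\'arolyi \cite{Kar01} observed that projecting from a vertex of the convex hull gives
\begin{equation}\label{eq:karolyi}
g^{(d)}(k)\le g^{(d-1)}(k-1)+1 .
\end{equation}
Pohoata and Zakharov \cite{PZ22} proved $g^{(3)}(k)=2^{o(k)}$, and a recent preprint of Shao \cite{Shao26} lowers the exponent to $O(k^{32/33}\log k)$.
For fixed $d$, K\'arolyi and Valtr \cite{KV03} gave the lower bound $2^{\Omega(k^{1/(d-1)})}$.
When $k$ is proportional to $d$, say $k=2d$, the upper bounds obtained from these results and \eqref{eq:karolyi} are superpolynomial in~$d$.

\subsection{Higher dimensional holes}

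Valtr \cite{Val92} proved that for all $d\ge2$
\begin{equation}\label{eq:valtr}
h^{(d)}(2d+1)\le g^{(d)}(4d+1).
\end{equation}
With Shao's estimate this gives $h^{(d)}(2d+1)\le 2^{O(d^{32/33}\log d)}$. We know of no better bound in the literature.

\subsection{Precise values}

Bisztriczky, Harborth and Soltan \cite{BS94,BH95} (see also \cite{MS00}) showed that both numbers equal $2k-d-1$ when $d+2\le k\le 3d/2+1$.
Beyond this range and for $d\ge3$, the only known value was for a long time $g^{(3)}(6)=h^{(3)}(6)=9$ \cite{BS94}.
Scheucher treated the next case in each of the dimensions $3$, $4$ and~$5$ with SAT solvers.

\begin{theorem}[Scheucher \cite{Sch23}]\label{thm:sch}
We have $g^{(3)}(7)=13$, $h^{(3)}(7)\le14$, $h^{(4)}(8)\le13$ and $h^{(5)}(9)\le13$.
\end{theorem}

He found acyclic chirotopes which show that the three inequalities, and the resulting bounds on $g^{(4)}(8)$ and $g^{(5)}(9)$, are tight for oriented matroids.
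No realizations of these chirotopes were found, and he conjectured that the bounds are tight for point sets as well.
Table~\ref{tab:values} lists the small values, including those proved here.

\begin{table}[ht]
\centering
\begin{tabular}{r|ccccccc}
 & $k=4$ & $5$ & $6$ & $7$ & $8$ & $9$ & $10$\\ \hline
$d=2$ & 5 & 9 / 10 & 17 / 30 & & & &\\
$3$ & 4 & 6 & 9 & 13 / 13 or 14 & & &\\
$4$ & 4 & 5 & 7 & 9 & 13* & &\\
$5$ & 4 & 5 & 6 & 8 & 10 & 13* &\\
$6$ & 4 & 5 & 6 & 7 & 9 & 11 & 13
\end{tabular}
\caption{Values of $g^{(d)}(k)$ / $h^{(d)}(k)$. A single number is the common value, and a star marks a value determined in this article. See \cite{Sch23,HS24} for the sources of the other entries.}
\label{tab:values}
\end{table}

\section{Our results}

Our first result confirms Scheucher's conjecture in dimensions $4$ and~$5$, for gons and for holes.

\begin{theorem}\label{thm:exact}
There are $12$ points in general position in $\R^4$ without an $8$-gon, and $12$ points in general position in $\R^5$ without a $9$-gon. Together with Theorem~\ref{thm:sch}, this gives
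\[
g^{(4)}(8)=h^{(4)}(8)=13\qquad\text{and}\qquad g^{(5)}(9)=h^{(5)}(9)=13 .
\]
\end{theorem}

We do not start from the chirotopes of \cite{Sch23}. Each of our sets is glued from two configurations of six vectors, and it can be checked by hand (Section~\ref{sec:constructions}).

The three cases of Theorem~\ref{thm:sch} have $k=2d+1$, $k=2d$ and $k=2d-1$.
Our second result determines the order of growth of all three families.
It is a dimension reduction which divides $k$ by a constant multiple of $d$, whereas iterating \eqref{eq:karolyi} only subtracts about $d$ from~$k$.

\begin{theorem}\label{thm:reduction}
For every integer $s\ge2$ there is a constant $C=C(s)$ such that, for all $k\ge d\ge s$,
\[
g^{(d)}(k)\le Ck\cdot g^{(s)}\bigl(\lceil Ck/d\rceil\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:linear}
There is an absolute constant $C'$ such that, for all $d\ge2$,
\[
g^{(d)}(k)\le d\cdot2^{C'k/d}\quad\text{if }k\ge d,
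\qquad\text{and}\qquad
h^{(d)}(k)\le C'd\quad\text{if }k\le 2d+1 .
\]
In particular, $g^{(d)}(k)$ and $h^{(d)}(k)$ are $\Theta(d)$ for $d\le k\le2d+1$.
\end{corollary}

\begin{proof}
For the first bound, take $s=2$ and use $g^{(2)}(t)\le4^t$ from Theorem~\ref{thm:ES}.
The second follows from the first and \eqref{eq:valtr}, because subsets of holes are holes.
Both numbers are at least~$k$.
\end{proof}

Taking $s=3$ and using \cite{PZ22} improves the first bound to $d\cdot2^{o(k/d)}$ as $k/d\to\infty$, uniformly in $d\ge3$.
Theorem~\ref{thm:reduction} is proved in Section~\ref{sec:reduction}.

\section{Preliminaries}\label{sec:prelim}

We use homogeneous coordinates. If a linear functional is positive on a finite family of vectors in $\R^{d+1}$, we can rescale the vectors into the hyperplane on which it equals~$1$ and obtain points in $\R^d$.
We write $\cone(T)$ for the set of non-negative linear combinations of $T$. Interiors are always taken in the ambient vector space.

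A member $w$ of a family $T$ is \emph{buried} if $w\in\interior\cone(T\setminus\{w\})$. By separation, $w$ is buried if and only if
\begin{equation}\label{eq:buried}
\text{every linear functional $\varphi$ with $\varphi(w)\le0$ and $\varphi\ge0$ on $T\setminus\{w\}$ is zero.}
\end{equation}
This property is preserved by linear isomorphisms, by positive rescaling of the vectors, and by sufficiently small perturbations.
A point set whose vectors include a buried one is not in convex position.

\subsection{Gluing two configurations}

Our constructions are perturbed direct sums. They use several scales of perturbation, as do the lexicographic constructions of oriented matroid theory \cite{BLSWZ99}.

Let $A\subset V_1$ and $B\subset V_2$ be finite sets in real vector spaces, and let $f\colon A\to V_2$ and $f'\colon B\to V_1$ be arbitrary maps. For $\alpha,\beta\ge0$ consider the family
\[
W_{\alpha,\beta}=\{(x,\alpha f(x)):x\in A\}\ \cup\ \{(\beta f'(y),y):y\in B\}
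\]
in $V_1\oplus V_2$, indexed by the disjoint union of $A$ and~$B$.
For $X\subseteq A$ and $Y\subseteq B$, the pair $(X,Y)$ is \emph{blocked} if the subfamily indexed by $X$ and $Y$ has a buried member in $W_{1,0}$ or in $W_{0,1}$.

\begin{lemma}\label{lem:glue}
Let $\dim V_1+\dim V_2=d+1$. Suppose that some linear functional is positive on $W_{0,1}$, and that every pair $(X,Y)$ with $|X|+|Y|=k$ is blocked.
Then there are $|A|+|B|$ points in general position in $\R^d$ without a $k$-gon.
\end{lemma}

\begin{proof}
The map $(x,y)\mapsto(x,y/\varepsilon)$ sends $W_{\varepsilon,1}$ to $W_{1,\varepsilon}$, up to positive rescaling.
For small $\varepsilon>0$, the first family is close to $W_{0,1}$ and the second is close to $W_{1,0}$.
Hence every $k$-element subfamily of $W_{\varepsilon,1}$ has a buried member, and some functional is positive on $W_{\varepsilon,1}$.
Both properties survive a small perturbation into general position.
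\end{proof}

A \emph{relation} in $X\subseteq A$ with \emph{head} $x_0\in X$ is an identity
\[
\lambda_0x_0=\lambda_1x_1+\dots+\lambda_jx_j
\]
in which all $\lambda_i$ are positive and $x_1,\dots,x_j\in X\setminus\{x_0\}$ span~$V_1$. We then call
\[
\lambda_0f(x_0)-\lambda_1f(x_1)-\dots-\lambda_jf(x_j)\in V_2
\]
a \emph{defect of $X$} with head $x_0$.
Positive combinations of defects with the same head are again defects. Defects of $Y\subseteq B$ are defined in the same way using~$f'$.

\begin{lemma}\label{lem:defect}
The pair $(X,Y)$ is blocked in each of the following cases:
\begin{enumerate}[(a)]
\item some defect of $X$ lies in $\interior\cone(Y)$;
\item $\cone(Y)$ meets the interior of a cone generated by defects of $X$ with a common head.
\end{enumerate}
The same holds with the roles of $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
We verify \eqref{eq:buried} in $W_{1,0}$ for the vector indexed by the head.
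Let $\varphi(x,y)=\varphi_1(x)+\varphi_2(y)$ be non-positive on this vector and non-negative on the rest of the subfamily. Then $\varphi_2\ge0$ on $\cone(Y)$.
A relation with this head and with defect $\delta$ gives
\[
\lambda_0\bigl(x_0,f(x_0)\bigr)-\sum_{i\ge1}\lambda_i\bigl(x_i,f(x_i)\bigr)=(0,\delta),
\]
so $\varphi_2(\delta)\le0$. In both cases it follows that $\varphi_2=0$.
Now $0\ge\lambda_0\varphi_1(x_0)=\sum_{i\ge1}\lambda_i\varphi_1(x_i)$, and all summands are non-negative.
Thus $\varphi_1$ vanishes on a spanning set, and $\varphi=0$.
For the exchanged roles, use $W_{0,1}$.
\end{proof}

\subsection{A configuration of six vectors}\label{ssec:six}

From now on $V_1=\R^3$, with standard basis $e_0,e_1,e_2$, and $A=\{e_0,e_1,e_2,m_0,m_1,m_2\}$, where
\[
m_0=(1,2,2),\qquad m_1=(2,1,2),\qquad m_2=(2,2,1).
\]
As a planar point set, $A$ is the well-known double circle: a triangle with one inner point assigned to each side. For $\{i,j,l\}=\{0,1,2\}$ we have the relations
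\begin{equation}\label{eq:relA}
m_i=e_i+2e_j+2e_l,\qquad 2m_i=m_j+3e_j+2e_l .
\end{equation}
So $m_i$ is a positive combination of $e_j$, $e_l$ and any one of the three remaining vectors.
We call $X\subseteq A$ \emph{anchored} if it contains a relation \eqref{eq:relA} that involves~$e_0$. Let
\[
U=\interior\bigl(\cone(m_0,m_1,m_2)\cap\cone(m_1,e_1,e_2)\cap\cone(m_2,e_1,e_2)\bigr).
\]
This open cone contains $p=(5,6,7)$, because
\[
5p=11m_0+6m_1+m_2,\qquad 2p=5m_1+7e_1+4e_2=5m_2+2e_1+9e_2 .
\]
By symmetry it also contains $q=(5,7,6)$.

\begin{lemma}\label{lem:six}
Let $X\subseteq A$.
\begin{enumerate}[(i)]
\item If $|X|=3$, then $\cone(X)$ contains $e_0$, $m_0$ or $e_0+m_0$.
\item If $|X|=4$, then $X$ is anchored or $U\subseteq\cone(X)$.
\item If $|X|=5$, then $U\subseteq\cone(X)$, and $X$ is anchored unless $X=A\setminus\{e_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $X$ avoids $e_0$ and $m_0$, it contains $\{e_1,m_1\}$ or $\{e_2,m_2\}$. Each of these pairs sums to $e_0+m_0$.

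(ii) If $e_0\notin X$, then $X$ contains one of the three triples in the definition of~$U$.
Let $e_0\in X$. If $X$ contains $\{e_1,m_2\}$ or $\{e_2,m_1\}$, it is anchored.
Otherwise $X$ consists of $e_0$, $m_0$ and one vector from each of these two pairs.
Since $m_2\in\cone(e_0,m_0,e_1)$ and $m_1\in\cone(e_0,m_0,e_2)$, the cone of $X$ then contains $m_0,m_1,m_2$.

(iii) The cone of $X$ contains $m_0,m_1,m_2$. If $e_0\in X$, then $X$ is anchored, because it contains $\{e_1,m_2\}$ or $\{e_2,m_1\}$.
\end{proof}

Given $a,b,c\in V_2$ and a large number $K$, define $f=f_{a,b,c}\colon A\to V_2$ by
\begin{gather*}
f(m_0)=f(m_1)=f(m_2)=0,\qquad f(e_0)=-Kc,\\
3f(e_1)+2f(e_2)=-a,\qquad 2f(e_1)+3f(e_2)=-b .
\end{gather*}
Two properties follow from \eqref{eq:relA}. For the second, divide the relation by $K$ times the coefficient of~$e_0$.
\begin{enumerate}
\item[(A1)] The vectors $a$ and $b$ are defects of $A\setminus\{e_0\}$ with head~$m_0$.
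\item[(A2)] Every anchored set has a defect $c+O(1/K)$. The set $A$ has such a defect with head~$m_0$.
\end{enumerate}

\section{The constructions}\label{sec:constructions}

We prove Theorem~\ref{thm:exact} by applying Lemma~\ref{lem:glue} twice.

\subsection{Twelve points in dimension five without 9-gons}

We glue $A$ to a copy of itself. Let $V_2=\R^3$, $B=A$ and $f=f'=f_{a,b,c}$, where
\[
u=(0,1,1),\qquad a=p+20u,\qquad b=p-20u,\qquad c=q .
\]
For small $\kappa>0$, the functional $(x,y)\mapsto\kappa\sum_ix_i+\sum_iy_i$ is positive on $W_{0,1}$.

The vectors $a,b,c$ form a basis, and
\[
10e_0=q+(p-13u),\qquad 10m_0=q+(p+7u).
\]
Both brackets are proper convex combinations of $a$ and $b$. Therefore $e_0$, $m_0$ and $e_0+m_0$ lie in $\interior\cone(a,b,c)$.

Let $K$ be large and $|X|+|Y|=9$. By symmetry we may assume $|X|\ge5$.

\emph{Case $|X|=6$, $|Y|=3$.}
By (A1) and (A2), the defects of $X$ with head $m_0$ generate a cone whose interior contains $e_0$, $m_0$ and $e_0+m_0$.
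By Lemma~\ref{lem:six}(i), this interior meets $\cone(Y)$. So Lemma~\ref{lem:defect}(b) applies.

\emph{Case $|X|=5$, $|Y|=4$.}
If $Y$ is anchored, it has a defect close to $q$. This defect lies in $U$, and $U\subseteq\cone(X)$ by Lemma~\ref{lem:six}(iii).
If $Y$ is not anchored, then $U\subseteq\cone(Y)$ by Lemma~\ref{lem:six}(ii), and $X$ has a defect in~$U$.
Indeed, $X$ has a defect close to $q$ if it is anchored, and it has the defect $(a+b)/2=p$ if $X=A\setminus\{e_0\}$.
Either way Lemma~\ref{lem:defect}(a) applies.

All pairs are blocked, which proves Theorem~\ref{thm:exact} for~$\R^5$.\qed

\subsection{Twelve points in dimension four without 8-gons}

Let $r=(56,-7,-8)$. We use the identities
\begin{equation}\label{eq:ids}
\begin{aligned}
123e_0&=2p+2r+m_0, &\qquad 53m_1&=10p+r+44e_2,\\
432e_0&=8p+7r+e_1, & 48m_2&=8p+r+55e_1,\\
495e_0&=9p+8r+m_2, & 5m_0&=p+4e_1+3e_2 .
\end{aligned}
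\end{equation}
The plane $\Gamma$ spanned by $p$ and $r$ has normal $(1,432,-371)$.
The vectors $e_0,m_0,e_1,m_2$ lie strictly on one side of $\Gamma$, and $e_2,m_1$ lie strictly on the other.
In each identity of \eqref{eq:ids}, the three vectors on the right form a basis.
Furthermore $2p=4m_0+3m_1+e_1$ and $p=m_0+2m_2+3e_2$, so $p$ lies in the open cone
\[
U'=U\cap\interior\cone(m_0,m_1,e_1)\cap\interior\cone(m_0,m_2,e_2).
\]

We choose positive numbers $\gamma,\eta,\sigma,1/K$ in this order, each sufficiently small in terms of the earlier ones, and put
\[
w=10p+\gamma r+\eta e_0 .
\]
Let $V_2=\R^2$ and $B=\{v_1,\dots,v_6\}$. The vectors $v_i$ and their images $z_i=f'(v_i)$ are:
\[
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\ \hline
v_i&(-1,0)&(1,3)&(2-\sigma^2,\,2+\sigma^2)&(2,2)&(3,1)&(0,-1)\\
z_i&0&4p+\gamma r&\gamma r-\sigma w&\gamma r&p+\gamma r&0
\end{array}
\]
Finally, let $f=f_{a,b,c}$ with $a=(-10,-1)$, $b=(4,1)$ and $c=v_3+v_4$.
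The vectors $v_1,\dots,v_5$ and $c$ lie in $\interior\cone(a,b)$.

Each of $z_2,\dots,z_5$ has positive coordinate sum. Hence, for small $\kappa>0$, the functional $(x,y)\mapsto\sum_ix_i-\kappa\sum_iy_i$ is positive on $W_{0,1}$.

We denote subsets of $B$ by their indices and record eight relations in $B$.
\[
\begin{array}{c|l|l}
\text{triple}&\text{relation}&\text{defect}\\ \hline
124&2v_2=4v_1+3v_4&8p-\gamma r\\
125&v_2=8v_1+3v_5&p-2\gamma r\\
456&2v_5=3v_4+4v_6&2p-\gamma r\\
345&(1+\sigma^2)v_4=v_3+\sigma^2v_5&\sigma(w-\sigma p)\\
346&(2-\sigma^2)v_4=2v_3+4\sigma^2v_6&\sigma(2w-\sigma\gamma r)\\ \hline
145&v_4=4v_1+2v_5&-2p-\gamma r\\
245&2v_4=v_2+v_5&-5p\\
246&v_4=2v_2+4v_6&-8p-\gamma r
\end{array}
\]

\begin{lemma}\label{lem:B}
Let $X\subseteq A$ and $Y\subseteq B$.
\begin{enumerate}[(i)]
\item If $Y=123$, $Y=456$ or $|Y|\ge4$, then $Y$ has a defect in $U'$.
\item If $|Y|\ge3$ and $Y\ne123,456$, then $c\in\interior\cone(Y)$.
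\item If $Y$ contains $12345$ or $23456$, and $X$ meets $\{e_0,m_0,e_1,m_2\}$, then $(X,Y)$ is blocked.
\item If $|Y|\ge5$ and $v_1,v_6\in Y$, then $(X,Y)$ is blocked whenever $X$ contains one of
\[
\{e_0,m_0\},\quad\{e_0,e_1\},\quad\{e_0,m_2\},\quad\{e_2,m_1\},\quad\{e_1,m_2\},\quad\{m_0,e_1,e_2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first five defects in the table are positive multiples of vectors close to $p$, so they lie in~$U'$.
Since $(v_3,z_3)\to(v_4,z_4)$ as $\sigma\to0$, the triples $123$ and $356$ have defects close to those of $124$ and $456$.
Thus $123$, $124$, $125$ and all four triples in $3456$ have a defect in~$U'$.
A set of size at least four contains one of the first three triples if it contains $12$, and it contains a triple in $3456$ otherwise.

(ii) The set $Y$ contains vectors $v_i,v_j$ with $i\le3<j$ and $(i,j)\ne(1,6)$. For every such pair, $c\in\interior\cone(v_i,v_j)$.

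(iii) We have
\[
w+(-2p-\gamma r)+8(-p)=\eta e_0=w+(-8p-\gamma r)+2(-p).
\]
Each $x\in\{e_0,m_0,e_1,m_2\}$ can be written as $x=\alpha e_0+x'$ with $\alpha>0$ and $x'\in\Gamma$.
Multiply the first equation by $\alpha/\eta$ and add $x'$, expressed in the basis $-2p-\gamma r,\,-p$ of~$\Gamma$.
For small $\eta$, this writes $x$ as a positive combination of the basis $w,\,-2p-\gamma r,\,-p$ of~$\R^3$.
For small $\sigma$, the coefficients stay positive when $w$ is replaced by $w-\sigma p$.
So $x$ is interior to the cone generated by the defects of $345$, $145$ and $245$.
The second equation gives the same conclusion for $345$, $246$ and $245$.
All these defects have head $v_4$, so Lemma~\ref{lem:defect}(b) applies with $X$ and $Y$ exchanged.

(iv) The set $Y$ contains some $v_i$ with $i\in\{2,5\}$ and some $v_j$ with $j\in\{3,4\}$.
Up to positive factors, $z_i$ is close to $p$ and $z_j$ is close to~$r$.
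The six listed sets correspond to the six identities \eqref{eq:ids}. Hence some $x\in X$ satisfies
\[
x\in\interior\cone\bigl((X\setminus\{x\})\cup\{z_i,z_j\}\bigr).
\]
We show that $(x,0)$ is buried in $W_{0,1}$. Let $\varphi=(\varphi_1,\varphi_2)$ be as in \eqref{eq:buried}.
The vector $(z_i,0)$ is a positive combination of $(z_i,v_i)$, $(0,v_1)$ and $(0,v_6)$. So $\varphi_1(z_i)\ge0$, and likewise $\varphi_1(z_j)\ge0$.
Since also $\varphi_1\ge0$ on $X\setminus\{x\}$ and $\varphi_1(x)\le0$, we get $\varphi_1=0$.
Then $\varphi_2\ge0$ on $\cone(v_1,v_i,v_6)=\R^2$, and so $\varphi_2=0$.
\end{proof}

It remains to check that every pair with $|X|+|Y|=8$ is blocked.

\emph{Case $|Y|=2$.}
Here $X=A$, and $Y$ contains one of $v_1,\dots,v_5$, which lies in $\interior\cone(a,b)$. Use (A1) and Lemma~\ref{lem:defect}(b).

\emph{Case $|Y|=3$.}
If $Y$ is $123$ or $456$, it has a defect in $U$, and $U\subseteq\cone(X)$ by Lemma~\ref{lem:six}(iii).
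Otherwise $c\in\interior\cone(Y)$. The set $X$ has a defect close to $c$ if it is anchored, and it has the defect $c\in\interior\cone(a,b)$ if $X=A\setminus\{e_0\}$.
In each case Lemma~\ref{lem:defect}(a) applies.

\emph{Case $|Y|=4$.}
If $X$ is anchored, it has a defect close to $c\in\interior\cone(Y)$.
Otherwise $U\subseteq\cone(X)$ by Lemma~\ref{lem:six}(ii), and $Y$ has a defect in~$U$. Again Lemma~\ref{lem:defect}(a) applies.

\emph{Case $|Y|=5$.}
If $Y$ omits $v_1$ or $v_6$, then Lemma~\ref{lem:B}(iii) applies, because $|X|=3$.
Otherwise we may assume that $X$ contains none of the sets in Lemma~\ref{lem:B}(iv).
Then $e_0\notin X$, since the other two elements would have to be $e_2$ and~$m_1$.
So $X$ consists of $m_0$, one of $e_1,m_2$ and one of $e_2,m_1$, and $X\ne\{m_0,e_1,e_2\}$. This leaves
\[
\{m_0,m_1,m_2\},\qquad\{m_0,m_1,e_1\},\qquad\{m_0,m_2,e_2\}.
\]
For each of these, $U'\subseteq\cone(X)$. Use Lemmas~\ref{lem:B}(i) and~\ref{lem:defect}(a).

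\emph{Case $|Y|=6$.}
If $X=\{e_2,m_1\}$, use Lemma~\ref{lem:B}(iv). Otherwise use Lemma~\ref{lem:B}(iii).

This completes the proof of Theorem~\ref{thm:exact}.\qed

\section{Dimension reduction}\label{sec:reduction}

We first put the point set into radial isotropic position.

\begin{theorem}[Forster \cite{For02}]\label{thm:forster}
Let $u_1,\dots,u_n\in\R^{d+1}$ with $n\ge2(d+1)$, and suppose that any $d+1$ of them are linearly independent.
Then there is an invertible linear map $M$ such that the unit vectors $v_i=Mu_i/\|Mu_i\|$ satisfy
\begin{equation}\label{eq:iso}
\sum_{i=1}^n\langle v_i,x\rangle^2=\frac{n}{d+1}\,\|x\|^2\qquad\text{for all }x\in\R^{d+1}.
\end{equation}
\end{theorem}

In this position, either many vectors are well separated, or there are $\Omega(d)$ small clusters far from each other.
In the second case we find a gon in a random projection of each cluster and combine parts of these gons.
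Assembling a large gon from local pieces is also the strategy of \cite{Suk17,PZ22,Shao26} in fixed dimension.
Klartag \cite{Kla10} combined this type of isotropic position with Gaussian projections in his study of marginals of measures.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $C$ be an integer that is large in terms of $s$, and put
\[
t=\lceil Ck/d\rceil,\qquad\mu=g^{(s)}(t),\qquad n=Ck\mu,\qquad\delta=\frac1{10\sqrt s}.
\]
Take $n$ points in general position in $\R^d$. Apply Theorem~\ref{thm:forster} to their homogeneous coordinates, and let $P$ be the resulting set of unit vectors.
It suffices to find $Q\subseteq P$ with $|Q|\ge k$ and, for each $v\in Q$, a linear functional $\varphi_v$ with
\begin{equation}\label{eq:expose}
\varphi_v(v)=0\qquad\text{and}\qquad\varphi_v(u)>0\quad\text{for all }u\in Q\setminus\{v\}.
\end{equation}
Indeed, the functionals $\varphi_v\circ M$ then show that the corresponding original points are in convex position.

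A \emph{cluster} is a set of $2\mu$ vectors of $P$ that lie within distance $\delta$ of one of them, its \emph{center}. Fix a maximal family of pairwise disjoint clusters.

\medskip
\emph{Case 1: the clusters cover fewer than $n/2$ vectors.}
By maximality, each uncovered vector has fewer than $2\mu$ uncovered vectors within distance $\delta$, counting itself.
We can therefore greedily select at least $n/(4\mu)=Ck/4$ vectors with pairwise distances greater than~$\delta$.
Their pairwise inner products are less than $\theta=1-\delta^2/2$.

Let $\xi$ be a standard Gaussian vector in $\R^{d+1}$, and let $Q$ consist of the selected vectors $v$ with $\theta\le\langle\xi,v\rangle\le1$. The functionals
\[
\varphi_v(x)=\langle\xi,x\rangle-\langle\xi,v\rangle\langle v,x\rangle
\]
satisfy \eqref{eq:expose}. Each selected vector belongs to $Q$ with a positive probability that depends only on~$s$. Hence $\mathbb E|Q|\ge k$ if $C$ is large.

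\medskip
\emph{Case 2: there are at least $n/(4\mu)$ clusters.}
If two centers satisfy $\langle c,c'\rangle>1/5$, then $\langle c,u\rangle>1/10$ for every $u$ in the cluster of~$c'$.
By \eqref{eq:iso}, for each center $c$ there are at most $50n/((d+1)\mu)$ such centers $c'$, counting $c$ itself.
So we can greedily select at least $(d+1)/200$ clusters whose centers have pairwise inner products at most~$1/5$. We discard the other clusters.

For $v$ in the cluster with center $c$, write
\[
\hat v=\frac{v}{\langle c,v\rangle}=c+y_v .
\]
Then $y_v\perp c$ and $\|y_v\|\le2\delta=1/(5\sqrt s)$. For every other selected center $c'$ it follows that
\begin{equation}\label{eq:far}
\langle c',\hat v\rangle\le\tfrac15+\tfrac15<\tfrac12 .
\end{equation}

Let $G$ be an $s\times(d+1)$ matrix with independent standard Gaussian entries.
Call a subset $T$ of a cluster \emph{good} if, for every $v\in T$, we have $\|Gy_v\|\le1$ and there is a unit vector $b_v\in\R^s$ with first coordinate at least $1/2$ such that
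\begin{equation}\label{eq:good}
\langle b_v,Gy_u-Gy_v\rangle>0\qquad\text{for all }u\in T\setminus\{v\}.
\end{equation}
Fix a cluster, and let $N(G)$ be the largest size of a good subset of it. We claim that
\begin{equation}\label{eq:N}
\mathbb E\,N(G)\ge\omega t/2,
\end{equation}
where $\omega>0$ is the probability that a uniformly random unit vector in $\R^s$ has first coordinate at least~$1/2$.

We have $\mathbb E\|Gy_v\|^2=s\|y_v\|^2\le1/25$. So the expected number of vectors in the cluster with $\|Gy_v\|>1$ is at most $2\mu/25$.
By Markov's inequality, with probability at least $1/2$ there are at least $\mu$ vectors in the cluster with $\|Gy_v\|\le1$.
Since $s\le d$, any $s+1$ of the points $y_v$ are affinely independent. Thus the points $Gy_v$ are almost surely in general position in~$\R^s$.
When both events occur, the definition of $\mu$ gives a set $T$ of $t$ vectors whose images $Gy_v$ lie in the unit ball and form a $t$-gon.
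Hence there are unit vectors $b_v$, $v\in T$, that satisfy \eqref{eq:good}.

Now let $O$ be a uniformly random orthogonal $s\times s$ matrix, independent of~$G$.
The vectors $v\in T$ for which $Ob_v$ has first coordinate at least $1/2$ form a good set for $OG$, and their expected number is $\omega t$.
As $OG$ and $G$ have the same distribution, \eqref{eq:N} follows.

Let $o=(14,0,\dots,0)\in\R^s$. Call the cluster with center $c$ \emph{active} if $\|Gc-o\|\le1$.
This happens with a probability $\rho>0$ that depends only on~$s$.
The event is independent of $N(G)$, because $N(G)$ depends only on the restriction of $G$ to~$c^\perp$.
Take a largest good subset from each active cluster, and let $Q$ be their union. If $C$ is large, then
\[
\mathbb E|Q|\ge\frac{d+1}{200}\cdot\frac{\rho\,\omega t}{2}\ge\frac{\rho\,\omega C}{400}\,k\ge k .
\]
Fix $G$ with $|Q|\ge k$. Note that $\|G\hat u-o\|\le2$ for all $u\in Q$.

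For $v\in Q$ in the cluster with center $c$, define
\[
\varphi_v(x)=\langle b_v,Gx\rangle-\langle b_v,G\hat v\rangle\,\langle c,x\rangle .
\]
Then $\varphi_v(\hat v)=0$. If $u\in Q\setminus\{v\}$ lies in the same cluster, then $\varphi_v(\hat u)=\langle b_v,Gy_u-Gy_v\rangle>0$.
Suppose that $u\in Q$ lies in another cluster, and put $\beta=\langle b_v,o\rangle\ge7$.
Both $\langle b_v,G\hat u\rangle$ and $\langle b_v,G\hat v\rangle$ lie in $[\beta-2,\beta+2]$, so \eqref{eq:far} gives
\[
\varphi_v(\hat u)\ge(\beta-2)-\tfrac12(\beta+2)>0 .
\]
Thus \eqref{eq:expose} holds.
\end{proof}

\section{Discussion}

Among the bounds of Theorem~\ref{thm:sch}, only $h^{(3)}(7)\le14$ is not known to be sharp.
We did not find $13$ points in $\R^3$ without a $7$-hole, so $h^{(3)}(7)$ may still be either $13$ or~$14$.

Morris and Soltan \cite{MS00} proposed the recurrence $g^{(d)}(k)=4g^{(d)}(k-d)-3$ for $k>\lfloor(3d+1)/2\rfloor$.
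By \cite{PZ22}, it cannot hold for all such $k$ when $d\ge3$.
Theorem~\ref{thm:exact} shows that it does hold for $(d,k)=(4,8)$ and $(5,9)$, and Corollary~\ref{cor:linear} confirms that the growth is at most exponential in $k/d$, up to a factor~$d$.
The recurrence predicts $g^{(d)}(2d+1)=4d+1$. Our constants are far larger, and we have not optimized them.
It would be interesting to know whether $g^{(d)}(2d+1)/d$ and $h^{(d)}(2d+1)/d$ converge, and to which limits.

\end{document}
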